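# Private Learning with Public Features: VC Dimension Overall, Littlestone Dimension on Each Fiber

Claude

*Autonomous unpublished manuscript*

## 1. DP learning: two known regimes

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all *neighbors* $S,S'$, that is, datasets differing in one record. Private learnability of binary classes is understood at two extremes.

- **Everything is private.** A class is learnable exactly when its Littlestone dimension is finite [ALMM'19, BLM'20].
- **Only a binary label is private, or unlabeled examples are public.** Finite VC dimension suffices [BNS'13, BTT'18].

Two difficulties arise between these extremes.

- The second result relies on each public example hiding a single bit. A label may instead be an item or a set of items, and some features may be as sensitive as the label.
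- The obvious way to combine the two results is circular. One would restrict the class to the $n$ observed public feature values and run a private Littlestone learner. But the restricted class can have Littlestone dimension $n$.

For an example of the second point, let $b\in\{0,1\}^n$. For public $x\in[n]$ and private $w\in\{0,1\}^x$, set $h_b(x,w)=1$ when $w$ is a prefix of $b$. This class has VC dimension 1, and Littlestone dimension 1 for each fixed $x$. Its overall Littlestone dimension is $n$.

## 2. DP learning: arbitrary public features

Records lie in a set $Z$, and a map $\pi:Z\to X$ gives their public part. The **fiber** of $x$ is $Z_x=\pi^{-1}(x)$. To avoid measurability questions, $Z$ is countable. No bound depends on its size.

A model is identified with its loss function $f:Z\to\{0,1\}$, whose risk under a distribution $P$ is $Pf$. For a nonempty loss class $\mathcal F$, put
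$$V=\mathrm{VC}(\mathcal F),\qquad L=\sup_x \mathrm{Ldim}(\mathcal F|_{Z_x}).$$
In upper bounds we take $V,L\ge1$ and $\alpha,\beta,\epsilon,\delta\in(0,1/2)$.

A learner must achieve risk at most $\inf_{f\in\mathcal F}Pf+\alpha$ with probability $1-\beta$. It is *proper* if it outputs a member of the class. Following [BTT'18], we consider two settings.

- **Public sample.** The learner receives $n$ private records from $P$, and only the public parts of $m$ further independent records. It must be DP in the $n$ records for every public input.
- **Public features.** The learner receives $n$ records. It must be DP for neighbors whose differing records have the same public part. For $\pi(x,y)=x$, this is label privacy.

A learner for the first setting gives one for the second with $n+m$ records. We call a class *privately learnable* if, for all $\alpha,\beta,\epsilon,c>0$ and all sufficiently large $n$, it has an $(\epsilon,n^{-c})$-DP learner. In the first setting we require $m\le n$.

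**Goals:**

- Decide exactly which classes can be learned, for every choice of public features.
- Decide exactly which Boolean losses permit label privacy.
- Stay close to the non-private sample complexity.

## 3. Related work

- Label privacy was studied in [CH'11]. For binary labels, [BNS'13] obtained sample complexity linear in the VC dimension.
- Private knowledge transfer [HCB'16, PAEGT'17] builds on subsample-and-aggregate [NRS'07]. Bassily, Thakkar and Thakurta [BTT'18] proved PAC guarantees for it. We keep their plan of answering queries about public features privately and then fitting a model to the answers.
- [ABM'19] showed that $\tilde O(V/\alpha)$ public examples suffice for agnostic binary classification. We adapt their net argument to a net whose points are never observed.
- Partly sensitive features have been studied in convex optimization, with bounds that depend on the size of the sensitive domain [GKKMMZ'24].
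- Without public information, [GGKM'21] gave a bound polynomial in the Littlestone dimension, and Moran and Yan [MY'26] a nearly linear one. Our results also give a nearly linear bound in that case, for which we claim no credit. Section 5 is self-contained and may share ideas with their argument.
- Section 5 draws on the exponential mechanism [MT'07] and the canonical hypotheses of [BLM'20, GGKM'21]. It also uses the dichotomy between balanced splits and near-unanimity from stable regularity [MS'14], and Razborov's replacement of sunflowers by their cores [R'85].

To our knowledge, the characterizations below are new even without quantitative bounds.

## 4. Results

**1. A characterization of learnability.** Consider a class $\mathcal H\subseteq\{0,1\}^U$ and any map $\pi:U\to X$. A record $(u,b)$ has public part $\pi(u)$, and the loss of $h$ on it is $h(u)\oplus b$. Here $V=\mathrm{VC}(\mathcal H)$ and $L=\sup_x\mathrm{Ldim}(\mathcal H|_{\pi^{-1}(x)})$.

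**Theorem 1.** *The following are equivalent.*

- *(a) $V<\infty$ and $L<\infty$.*
- *(b) $\mathcal H$ is privately learnable with a public sample, properly and agnostically.*
- *(c) $\mathcal H$ is privately learnable with public features in the realizable case, possibly improperly.*

Constant $\pi$ and injective $\pi$ give the two regimes of Section 1.

For an example covered by neither, take $\mathbf 1[\langle a,x\rangle+b_w\ge0]$. Here $x\in\mathbb Q^d$ is public, $d\ge2$, and $w\in\mathbb N$ is a private identifier. At most $k\ge1$ of the offsets $b_w$ are nonzero. The overall Littlestone dimension is infinite, and so is the class on each fiber. On a fiber, however, every model is constant apart from $k$ exceptions, so $L\le2k+1$. Also $V=\tilde O(d+k)$.

**2. Sample complexity nearly linear in both dimensions.**

**Theorem 2.** *The following $(\epsilon,\delta)$-DP learners exist in the public-sample setting.*

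- *Agnostic case: every Boolean loss class has a proper learner with*
$$m=O\!\left(\frac{V\log(1/\alpha)+\log(1/\beta)}{\alpha}\right),\qquad n=O\!\left(\frac{mL}{\alpha\epsilon}\log\frac{mL}{\beta\epsilon\delta}\right)=\tilde O\!\left(\frac{VL}{\alpha^2\epsilon}\right).$$
- *Realizable case: binary classification has an improper learner with $m=\tilde O(V/\alpha)$ and $n=\tilde O(VL/(\alpha\epsilon))$.*

The notation $\tilde O$ hides factors polylogarithmic in $V,L,1/\alpha,1/\beta,1/\epsilon,1/\delta$. For fixed $L$ and $\epsilon$, the bounds match the non-private classification lower bounds $\Omega(V/\alpha^2)$ and $\Omega(V/\alpha)$ up to these factors.

**3. The losses that permit label privacy.** Let $\ell:A\times Y\to\{0,1\}$ be a loss on actions and labels. For $B\subseteq A$, write $\ell_B=\{\ell(a,\cdot):a\in B\}$, and define
$$L_\ell(v)=\sup\{\mathrm{Ldim}(\ell_B):\mathrm{VC}(\ell_B)\le v\}.$$
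The loss class of $\mathcal H\subseteq A^X$ consists of the maps $(x,y)\mapsto\ell(h(x),y)$.

**Theorem 3.** *The following are equivalent.*

- *(a) $L_\ell(v)<\infty$ for every $v$.*
- *(b) For every $X$, every $\mathcal H\subseteq A^X$ whose loss class has finite VC dimension is properly learnable with label privacy.*

*If $\mathrm{VC}(\ell_A)<\infty$, condition (a) says simply that $\mathrm{Ldim}(\ell_A)<\infty$.*

| Task | Loss | $\mathrm{Ldim}(\ell_A)$ |
|---|---|---|
| Predict one of infinitely many labels | $\mathbf 1[a\ne y]$ | $1$ |
| Predict a list of $k$ labels | $\mathbf 1[y\notin a]$ | $\le k$ |
| Recommend one of $k$ acceptable items | $\mathbf 1[a\notin y]$ | $\le1+\log_2k$ |
| Predict a rational number within tolerance 1 | $\mathbf 1[\lvert a-y\rvert>1]$ | $\infty$ |

**4. Scope of the principle.** Its analogue for pure DP is false (Proposition 8). A version for synthetic data holds for real-valued losses (Theorem 9).

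### Tools

We use the following published facts. Here $P_n$ is the empirical distribution of $n$ independent draws, and $C_0$ is a universal constant.

- **VC bounds.** Consider a set family of VC dimension at most $v$. With probability $1-\beta$, each statement below holds for all its sets $B$.
  - (VC1) If $n\ge C_0(v+\log(1/\beta))/\theta^2$, then $|P_n(B)-P(B)|\le\theta$.
  - (VC2) If $n\ge C_0(v\log(1/\theta)+\log(1/\beta))/\theta$, then $P(B)\le2P_n(B)+\theta$ and $P_n(B)\le2P(B)+\theta$.

  The disagreement sets $\{f\ne f'\}$ of $\mathcal F$ have VC dimension $O(V)$.
- **Littlestone dimension** [L'88]. It equals the optimal online mistake bound. If a point splits a class of finite dimension into two nonempty parts, one part has smaller dimension.
- **Exponential mechanism** [MT'07]. Given $N$ candidates with scores of sensitivity 1, an $\epsilon$-DP algorithm finds one within $(2/\epsilon)\ln(N/\beta)$ of the minimum score, with probability $1-\beta$.
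- **Littlestone lower bounds** [ALMM'19]. A class of Littlestone dimension at least $d$ contains $k=\lfloor\log_2d\rfloor$ thresholds: there are $h_1,\dots,h_k$ and $w_1,\dots,w_k$ with $h_i(w_j)=1$ iff $i\le j$. For some constant $c_0>0$, learning such a class with $\alpha=\beta=1/16$ under $(0.1,c_0/(n^2\log n))$-DP requires $n=\Omega(\log^*d)$.
- **Interior points** [BNSV'15]. Fix $\epsilon<1/4$. Suppose an $(\epsilon,1/(50s^2))$-DP algorithm takes any $s$ numbers in $[N]$ and, with probability $3/4$, returns a number between their minimum and maximum. Then $s=\Omega(\log^*N)$.

## 5. Generic paradigm for private selection from a Littlestone class

Our private records will generally lie outside the domain on which we select a function. We therefore need a selection mechanism that accepts an arbitrary score.

**Inputs:**

- A nonempty public class $G\subseteq\{0,1\}^W$ with $\mathrm{Ldim}(G)\le D$, for an integer $D\ge1$.
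- A score $q(S,c)\in\{0,\dots,n\}$ for $c\in G$, which changes by at most 1 between neighbors.
- Parameters $\epsilon,\delta,\beta,\gamma\in(0,1/2)$.

Let $\mathrm{conv}(C)$ denote the finite convex combinations of $C\subseteq G$. Call $g\in\{0,1\}^W$ **$\gamma$-close to $C$** if $\|g-f\|_\infty\le\gamma$ for some $f\in\mathrm{conv}(C)$. Equivalently, some finitely supported distribution on $C$ disagrees with $g$ at each fixed point with probability at most $\gamma$.

**Theorem 4.** *There is an $(\epsilon,\delta)$-DP algorithm whose output $g$ is always $\gamma$-close to $G$. With probability $1-\beta$, it is $\gamma$-close to*
$$\{c\in G:q(S,c)\le\min_{c'}q(S,c')+R\},\qquad R=O\!\left(\frac{D\log(D/(\gamma\epsilon\delta))+\log(1/\beta)}{\epsilon}\right).$$

**Idea.** The exponential mechanism works because counting measure on a finite class is bounded and monotone under inclusion. We build a bounded substitute that is almost monotone. For point functions, a small family keeps its own members. A large family is replaced by the zero function, whose weight far exceeds that of any small family it displaces.

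### Construction

Set $p=\lceil6D/\gamma\rceil$, $\eta=\epsilon\delta/3$ and $K=2p/\eta$.

**1) Ranks.** A *pattern* $\sigma$ is a finite partial function from $W$ to $\{0,1\}$. It is *realizable* if $G_\sigma=\{c\in G:\sigma\subseteq c\}$ is nonempty. Its *height* is then
$$\mathrm{ht}(\sigma)=2\,\mathrm{Ldim}(G_\sigma)+|\sigma|.$$
Let $\widehat G$ be the set of $g\in\{0,1\}^W$ all of whose patterns of size at most $2D+1$ are realizable. The *rank* $r(g)$ of $g\in\widehat G$ is the least height of a realizable pattern contained in $g$. Fix a minimizing pattern $\sigma_g$. Comparison with the empty pattern gives
$$0\le|\sigma_g|\le r(g)\le2D.$$

**2) Closure.** For $C\subseteq G$, let
$$\mathrm{cl}(C)=\{g\in\widehat G: g\text{ is }(r(g)/p)\text{-close to }C\}.$$
This set contains $C$ and is monotone in $C$. Its members are $\gamma$-close to $C$.

**3) Representatives.** Process $\mathrm{cl}(C)$ by ranks $2D,2D-1,\dots,0$. Keep $g$ unless some already kept $g'$ satisfies $r(g')>r(g)$ and $\sigma_{g'}\subseteq g$. Let $N(C)$ be the set of kept functions. Let $\nu_C$ give mass $K^{r(g)}$ to each $g\in N(C)$, with $\nu_\emptyset=0$.

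**4) Sampling.** Put $G_t(S)=\{c:q(S,c)\le t\}$. Output a draw from the normalization of
$$\mu_S=\sum_{t=0}^\infty e^{-\epsilon t/3}\,\nu_{G_t(S)}.$$

### Analysis

We first record a **splitting property**. Suppose $\mathrm{ht}(\sigma)\le2D$, and two members of $\widehat G$ extend $\sigma$ and differ at $w$. Both patterns $\sigma\cup\{(w,b)\}$ have size at most $2D+1$, so both are realizable. One of them lowers the Littlestone dimension. That pattern has height at most $\mathrm{ht}(\sigma)-1$.

**Lemma 5.** *Let $C\subseteq G$, and let $\sigma$ be realizable with $\mathrm{ht}(\sigma)\le2D$. At most $p^{\mathrm{ht}(\sigma)-r}$ members of $N(C)$ have rank $r$ and extend $\sigma$.*

*Proof.* Use strong induction on the nonnegative integer $\mathrm{ht}(\sigma)$. If such a member exists, then $r\le\mathrm{ht}(\sigma)$, so the claimed bound is at least 1. It therefore suffices to bound the size of any finite set $B$ of at least two such members.

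We claim that at some point $w$, each of the two values is taken by at least $|B|/p$ members of $B$.

Suppose not, and let $g^*$ be the pointwise majority of $B$. A pattern of size at most $2D+1$ contained in $g^*$ is violated by fewer than $(2D+1)|B|/p\le|B|/2$ members. Hence
$$\text{every such pattern is extended by at least two members of }B.\tag{1}$$
We draw three consequences.

- Since $B\subseteq\widehat G$, (1) gives $g^*\in\widehat G$.
- Two distinct members of $B$ extend $\sigma_{g^*}$. By the splitting property, one has rank at most $r(g^*)-1$. Thus $r(g^*)\ge r+1$.
- The average of $B$ is within $r/p$ of a member of $\mathrm{conv}(C)$ and within $1/p$ of $g^*$. Thus $g^*\in\mathrm{cl}(C)$.

If $g^*$ was kept, let $g'=g^*$. Otherwise let $g'$ be a kept function that caused its rejection. In both cases $g'\in N(C)$, $r(g')>r$ and $\sigma_{g'}\subseteq g^*$. By (1), some member of $B$ extends $\sigma_{g'}$. That member would have been rejected, a contradiction. This proves the claim.

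Apply the splitting property at $w$. It gives a pattern of height at most $\mathrm{ht}(\sigma)-1$ that is extended by at least $|B|/p$ members of $B$. By induction, $|B|/p\le p^{\mathrm{ht}(\sigma)-1-r}$. ∎

Write $|\nu|$ for the total mass of a measure.

**Lemma 6.** *If $C\ne\emptyset$, then $1\le|\nu_C|\le2K^{2D}$. If $C\subseteq C'$, then for every set $E$,*
$$\nu_C(E)\le\nu_{C'}(E)+\eta|\nu_{C'}|.$$

*Proof.* The members of largest rank in $\mathrm{cl}(C)$ are kept, which gives the lower bound. Lemma 5 with the empty pattern gives
$$|\nu_C|\le\sum_{r=0}^{2D}p^{2D-r}K^r\le2K^{2D}.$$

A function kept for both $C$ and $C'$ has the same mass in both measures. Any $g\in N(C)\setminus N(C')$ belongs to $\mathrm{cl}(C')$. It therefore extends $\sigma_{g'}$ for some $g'\in N(C')$ of larger rank. Charge the mass of $g$ to such a $g'$.

Since $\mathrm{ht}(\sigma_{g'})=r(g')$, Lemma 5 applied to $C$ bounds the total charge to $g'$ by
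$$\sum_{j\ge1}p^jK^{r(g')-j}\le\eta K^{r(g')}.$$
Summing over $g'$ finishes the proof. ∎

*Proof of Theorem 4.* The measure $\mu_S$ is finite and nonzero. Its support is finite, because $G_t(S)=G$ for $t\ge n$.

For neighbors, $G_t(S)\subseteq G_{t+1}(S')$. Lemma 6 gives
$$\mu_S(E)\le e^{\epsilon/3}\big(\mu_{S'}(E)+\eta|\mu_{S'}|\big).$$
Exchanging $S$ and $S'$ also gives $|\mu_{S'}|\le e^{\epsilon/3}(1+\eta)|\mu_S|$. Therefore
$$\frac{\mu_S(E)}{|\mu_S|}\le e^{2\epsilon/3}(1+\eta)\left(\frac{\mu_{S'}(E)}{|\mu_{S'}|}+\eta\right)\le e^\epsilon\frac{\mu_{S'}(E)}{|\mu_{S'}|}+\delta.$$

For accuracy, regard the algorithm as drawing a level $t$ and then $g\in N(G_t(S))$. Let $t^*=\min_cq(S,c)$. Every level $t\ge t^*$ has $1\le|\nu_{G_t(S)}|\le2K^{2D}$. Comparing geometric series gives, for a nonnegative integer $R$,
$$\Pr[t\ge t^*+R]\le2K^{2D}e^{-\epsilon R/3}.$$
Take $R=\lceil(3/\epsilon)(2D\ln K+\ln(2/\beta))\rceil$. The output is always $\gamma$-close to $G_t(S)$, which proves both accuracy claims. ∎

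## 6. Privately answering fiber queries

A query is a public value $x$. Its answer specifies a loss for every record in $Z_x$.

**Inputs:** public values $x_1,\dots,x_k$, and a cost $\Lambda(S,f)\in\{0,\dots,n\}$ of sensitivity 1 for each $f\in\mathcal F$.

1. Let $W=\bigcup_jZ_{x_j}$ and $G=\mathcal F|_W$.
2. Define $q(S,c)=\min\{\Lambda(S,f):f\in\mathcal F,\ f|_W=c\}$.
3. Obtain $g$ from Theorem 4 with $D=kL$, $\gamma=\beta/(2k)$ and failure probability $\beta/2$.
4. Using only $g$ and $W$, choose a finitely supported distribution on $\mathcal F$ whose mean is within $\gamma$ of $g$ throughout $W$. Output a draw $\hat f$ from it.

**Lemma 7.** *This procedure is $(\epsilon,\delta)$-DP. Fix its inputs and any points $w_j\in Z_{x_j}$, which need not be known to the procedure. With probability $1-\beta$, the output $\hat f$ agrees on $w_1,\dots,w_k$ with some $f^\circ\in\mathcal F$ satisfying*
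$$\Lambda(S,f^\circ)\le\min_f\Lambda(S,f)+R,\qquad R=O\!\left(\frac{kL}{\epsilon}\log\frac{kL}{\beta\epsilon\delta}\right).$$

*Proof.* Running a separate optimal online learner on each fiber makes at most $kL$ mistakes. Hence $\mathrm{Ldim}(G)\le kL$. A minimum of costs of sensitivity 1 has sensitivity 1, so Theorem 4 applies. Step 4 is always possible and is post-processing. This proves privacy.

Suppose the accuracy event of Theorem 4 holds. Then some distribution on restrictions with near-minimal score disagrees with $g$ at each $w_j$ with probability at most $\gamma$. Since $k\gamma<1$, one of these restrictions agrees with $g$ at every $w_j$. Let $f^\circ$ be an extension attaining its score.

The draw in Step 4 also agrees with $g$ at every $w_j$, except with probability at most $k\gamma=\beta/2$. ∎

## 7. Private learner via knowledge transfer

**Idea.** Behind the public values $\tilde x_j$ lie unobserved i.i.d. records $\tilde z_j\in Z_{\tilde x_j}$. Lemma 7 makes the output agree with a good model on these records. The VC bounds then apply even though the learner never sees them.

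### Proof of Theorem 2: agnostic case

Run the procedure on all $m$ public values, with $\Lambda(S,f)=\sum_if(z_i)$ and failure probability $\beta/3$. Privacy follows from Lemma 7.

For the stated $m$ and $n$, we have $R\le\alpha n/4$. Each of the following holds with probability at least $1-\beta/3$.

1. By (VC1), every empirical risk on $S$ is within $\alpha/8$ of its true value.
2. By (VC2), any $f,f'$ agreeing on $\tilde z_1,\dots,\tilde z_m$ satisfy $P(f\ne f')\le\alpha/2$.
3. The conclusion of Lemma 7 holds with $w_j=\tilde z_j$.

Events 1 and 3 give $Pf^\circ\le\inf_fPf+\alpha/2$. Events 2 and 3 give $P\hat f\le Pf^\circ+\alpha/2$. ∎

*Remark.* The proof permits any bound $D$ on the Littlestone dimension of $\mathcal F$ on unions of $m$ fibers, and gives $n=\tilde O(V/\alpha^2+D/(\alpha\epsilon))$. If $\pi$ is constant, take $D=L$. If only a binary label is private, Sauer's lemma permits $D=O(V\log m)$.

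### Proof of Theorem 2: realizable case

To save a factor $1/\alpha$, we boost, and in each round we privately choose only $\tilde O(V)$ fibers to query.

Put $T=\lceil\log_2(4/\alpha)\rceil$ and $\theta=\alpha/(44T)$. After obtaining loss functions $f_1,\dots,f_t$, define
$$\omega_t(z)=\min\{1,\ (\alpha/4)\,4^{f_1(z)+\dots+f_t(z)}\}.$$
Each of the $T$ rounds uses $m_0$ fresh public values and $n_0$ fresh private records, where
$$m_0=\Theta\!\left(\frac{V\log(1/\theta)+\log(T/\beta)}{\theta}\right),\qquad k=\lceil3\alpha m_0\rceil=\tilde O(V),\qquad n_0=\tilde O\!\left(\frac{kL}{\theta\epsilon}\right).$$
We take $n_0\ge m_0$ large enough that both selection errors below are at most $\theta n_0$.

**Round $t+1$:**

1. Mark each private record $z$ independently with probability $\omega_t(z)$. Let $M(B)$ count the marked records in $B$.
2. For each $J\subseteq[m_0]$ with $|J|=\min(k,m_0)$, define
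$$s(J)=\min_{(w_j\in Z_{\tilde x_j})_{j\in J}}\ \max\{M(f\ne f'):f,f'\in\mathcal F\text{ agree on all }w_j\}.$$
Choose $J$ by the exponential mechanism with privacy parameter $\epsilon/2$.
3. Obtain $f_{t+1}$ from Lemma 7 on the public values indexed by $J$. Use cost $M(f=1)$ and privacy parameters $(\epsilon/2,\delta)$.

**Privacy.** Marking acts separately on each record, and both scores have sensitivity 1. Each round is therefore $(\epsilon,\delta)$-DP. A record is used in only one round, so the whole algorithm is $(\epsilon,\delta)$-DP.

**Accuracy of a round.** Condition on the earlier rounds, and suppose $P\omega_t\le\alpha$. For the analysis, mark the unobserved records $\tilde z_j$ by the same rule.

Apply (VC2) to both marked samples. Use the events "marked and in $B$", where $B$ is a disagreement set, a set $\{f=1\}$, or $Z$. This family has VC dimension $O(V)$. Allow failure probability $\beta/(4T)$ for each application and for each of Steps 2 and 3.

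At most $(2\alpha+\theta)m_0\le k$ unobserved records are marked. If $f,f'$ agree on all of them, then $P(\omega_t\mathbf 1_{f\ne f'})\le\theta$, and hence $M(f\ne f')\le3\theta n_0$. Thus any candidate containing their indices has score at most $3\theta n_0$.

There are at most $m_0^k$ candidates, so the selected set has $s(J)\le4\theta n_0$.

Apply Lemma 7 with points $w_j$ attaining $s(J)$. By realizability, the minimum cost is zero. So $f_{t+1}$ agrees on these points with some $f^\circ$ satisfying $M(f^\circ=1)\le\theta n_0$. It follows that $M(f_{t+1}=1)\le5\theta n_0$. By (VC2),
$$P(\omega_tf_{t+1})\le11\theta=\frac{\alpha}{4T}.$$

**Accuracy of the vote.** We have $\omega_{t+1}\le\omega_t+3\omega_tf_{t+1}$. By induction, with probability $1-\beta$,
$$P\omega_t\le\frac\alpha4+\frac{3t\alpha}{4T}\le\alpha\qquad\text{for all }t\le T.$$
Output the majority vote of the $T$ classifiers. If it errs at $z$, then $\sum_tf_t(z)\ge T/2$, so $\omega_T(z)=1$. Its risk is therefore at most $\alpha$. The totals $Tm_0$ and $Tn_0$ are as stated. ∎

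## 8. Limits of knowledge transfer

### Proof of Theorem 1

Theorem 2 gives (a)⇒(b), and the conversion in Section 2 gives (b)⇒(c).

Assume (c). Ordinary PAC learnability forces $V<\infty$. Fix a learner with $\alpha=\beta=1/16$, $\epsilon=0.1$ and $\delta=n^{-3}$, where $n$ is large enough that $\delta\le c_0/(n^2\log n)$.

On datasets contained in a single fiber, this learner is DP in the ordinary sense. It also learns the restriction of $\mathcal H$ to that fiber. By [ALMM'19], the Littlestone dimension of the restriction is bounded by a function of $n$. The same $n$ works for all fibers, so $L<\infty$. ∎

### Proof of Theorem 3

If the loss class of $\mathcal H$ has VC dimension $V$, each fiber has Littlestone dimension at most $L_\ell(V)$. Thus Theorem 2 gives (a)⇒(b).

Conversely, suppose $L_\ell(v)=\infty$. By the threshold fact in Section 4, for each $N$ there are actions $a_1,\dots,a_N$ and labels $y_1,\dots,y_N$, depending on $N$, such that
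$$\ell(a_i,y_j)=0\iff i\ge j,\qquad \mathrm{VC}(\ell_{\{a_1,\dots,a_N\}})\le v.$$

**The class.** For each $N$, introduce a block of two features $x_N^-,x_N^+$. For $t\in[N]$, set
$$h_{N,t}(x_N^-)=a_t,\qquad h_{N,t}(x_N^+)=a_{N+1-t}.$$
On every other block, $h_{N,t}$ takes that block's values for $t=1$. Let $\mathcal H$ contain all these models.

Each model differs from the all-default model on at most one block. A set shattered by the loss class must therefore lie in one block. It has at most $v$ records for each of the two features. So the loss class has VC dimension at most $2v$.

The model $h_{N,t}$ has zero loss on $(x_N^-,y_j)$ iff $t\ge j$. It has zero loss on $(x_N^+,y_{N+1-j})$ iff $t\le j$.

**The reduction.** Suppose $\mathcal H$ has a proper label-private learner with $\alpha=\beta=1/4$, $\epsilon=1/100$ and $\delta=n^{-3}$, for a sufficiently large fixed $n$. Put $s=\lceil n^{5/4}\rceil$.

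Given $2s$ numbers in $[N]$, sort them into lower and upper halves. Generate $n$ independent records as follows.

- With probability $1/2$, use $(x_N^-,y_j)$ with $j$ uniform in the lower half.
- Otherwise use $(x_N^+,y_{N+1-j})$ with $j$ uniform in the upper half.

Run the learner and return the index $t$ of its output on block $N$.

The largest number in the lower half gives zero risk. Any $t$ outside the range of the input gives risk at least $1/2$. So we obtain an interior point with probability at least $3/4$.

Replacing one input number changes each half, as a multiset, in at most one element. The two generated samples can thus be coupled to have identical features, with each label differing independently with probability at most $1/s$. Twelve or more labels differ with probability at most $(n/s)^{12}\le n^{-3}$.

By group privacy, the reduction is $(0.12,O(n^{-3}))$-DP. For large $n$, the additive term is below $1/(50(2s)^2)$. Since $s$ does not depend on $N$, this contradicts [BNSV'15]. ∎

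### Pure privacy

Point functions are learnable under pure DP with a sample size independent of the domain [BBKN'14]. Yet a VC class that consists of point functions on every fiber can be hard. We use the class of lines, studied without public features in [FX'15].

**Proposition 8.** *Let $q\ge8$ be prime. Let $\mathcal H$ consist of the indicators of non-vertical lines in $\mathbb F_q^2$, with the first coordinate public. Then $V\le2$ and $L=1$. Every $(\epsilon,0)$-DP learner with public features, error $1/16$ and success probability $1/2$ needs $n\ge\ln(q/2)/\epsilon$.*

*Proof.* Two points determine a line, and a line meets each fiber once. This gives the dimensions.

For a line $\lambda$, draw $x$ uniformly. Take $w=\lambda(x)$ with probability $1/2$, and take $w$ uniform otherwise. Label $(x,w)$ by membership in $\lambda$. A set $B\subseteq\mathbb F_q^2$ with error at most $1/16$ must satisfy
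$$|B\cap\lambda|\ge7q/8,\qquad |B|\le q^2/8+q\le q^2/4.$$

Fix $B$ with $|B|\le q^2/4$, and choose $\lambda$ uniformly. The values of $\lambda$ are uniform and pairwise independent. So $|B\cap\lambda|$ has mean and variance at most $q/4$. By Chebyshev's inequality, $B$ is accurate for at most a $1/q$ fraction of the lines.

Let $\rho$ be the learner's output distribution when the features are uniform and all private parts are zero. By group privacy, its output distribution for every $\lambda$ is at most $e^{\epsilon n}\rho$. Its average success probability is thus at most $e^{\epsilon n}/q$. ∎

## 9. Extension: real-valued losses

Now let $\mathcal F\subseteq[0,1]^Z$, and write $\|Q-P\|=\sup_{f\in\mathcal F}|Qf-Pf|$. An *$\alpha$-sanitizer* receives samples from an arbitrary $P$ and outputs a distribution $Q$ on $Z$ with $\mathbb E\|Q-P\|\le\alpha$. Approximately minimizing risk under $Q$ then gives a proper learner.

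Here we use an ensemble of teachers, as in [BTT'18]. Each teacher fills in the missing parts of the public records.

**Theorem 9.** *Suppose $\mathbb E\|P_m-P\|\le\alpha$ for every $P$. Suppose also that, for each fiber, the distributions on that fiber have an $(\epsilon_0,\delta_0)$-DP $\alpha$-sanitizer using $k$ records. Then there is an $(m\epsilon_0,m\delta_0)$-DP $5\alpha$-sanitizer using $km$ private records and $m$ public values.*

Conversely, a sanitizer in either setting of Section 2 restricts to an ordinary private sanitizer on each fiber. So, under uniform convergence, private synthetic data is possible exactly when it is possible on all fibers with a common sample bound.

*Proof.* The algorithm has three steps.

1. Split the private data into $k$ chunks of size $m$, with empirical distributions $P^{(1)},\dots,P^{(k)}$.
2. By a fixed rule, teacher $i$ chooses $w_{ij}\in Z_{\tilde x_j}$ for $j\in[m]$. It chooses them so that their empirical distribution $I_i$ minimizes $\|I_i-P^{(i)}\|$ to within $\alpha$.
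3. Apply the sanitizer of fiber $\tilde x_j$ to $w_{1j},\dots,w_{kj}$, obtaining $Q_j$. Output $Q=\frac1m\sum_jQ_j$.

A private record affects one teacher, and hence one input of each fiber sanitizer. Composition gives the privacy bound.

Let $\tilde P$ be the empirical distribution of the unobserved records. These records are a feasible choice in Step 2, so
$$\|I_i-P\|\le\|\tilde P-P\|+2\|P^{(i)}-P\|+\alpha.$$
The right side has expectation at most $4\alpha$.

Conditioned on the public values, $w_{1j},\dots,w_{kj}$ are i.i.d. with some law $\rho_j$. Hence $\mathbb E\|Q_j-\rho_j\|\le\alpha$. The average $\bar\rho=\frac1m\sum_j\rho_j$ is the conditional mean of $I_1$. By convexity,
$$\mathbb E\|Q-P\|\le\mathbb E\|Q-\bar\rho\|+\mathbb E\|\bar\rho-P\|\le\alpha+4\alpha.\qquad∎$$

## 10. Summary

1. Private classification with public features is possible exactly when the VC dimension is finite and the Littlestone dimensions of the fibers are bounded.
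2. The sample complexity is within a factor $\tilde O(L/\epsilon)$ of the non-private one, in both the realizable and agnostic cases.
3. The same principle identifies the Boolean losses for which finite VC dimension always permits proper label-private learning.
4. It extends to synthetic data for real-valued losses, and it fails under pure privacy.

These are sample-complexity results. Unlike the construction of [BTT'18], our learners use the structure of the class and are not computationally efficient in general. We have not shown that the factor $L$ is necessary.
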